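\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\clip}{clip}

\title{The Optimal Privacy Term in PAC-Bayes Bounds\\ with One-Pass Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A PAC-Bayes prior may be fit to the data by an $\epsilon$-differentially private algorithm, and the usual bounds charge an additive error of order $\epsilon$ for doing so. Cherian et al.\ (2020) built a hyperparameter objective on a prior that makes one pass over $T$ disjoint batches, and suggested that their privacy term is far too large. We determine how far it can be reduced, for i.i.d.\ data, equal batches and losses in $[0,1]$. Under pure privacy with $\epsilon\le1$, the worst-case charge is of order $\epsilon/\sqrt T$, and it does not grow with the divergence of the posterior from the prior. We compute it exactly in the limit of large batches. For every $(\epsilon,\delta)$, we give upper and lower bounds that match up to universal constants whenever the divergence budget is at least the logarithm of the inverse failure probability. For one epoch of stochastic gradient Langevin dynamics with step size $\eta$, batch size $h$ and per-example clipping norm $\gamma$, the worst-case charge is of order $\gamma\sqrt{\eta/h}$ when $\eta\gamma^2T\le h$. An error of this order can occur while the gradient-incoherence regularizer is zero.
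\end{abstract}

\section{Introduction}
A validation set that is used to tune many hyperparameters stops being a reliable estimate of out-of-sample error. \citet{cherian} proposed to limit this overfitting by minimizing a PAC-Bayes bound. Their posterior $Q$ is the output distribution of training. Their prior $P_S$ is the output distribution of stochastic gradient Langevin dynamics (SGLD) run on the validation set $S$. The divergence between the two is controlled by the disagreement between training and validation gradients, which gives a practical regularizer.

Because this prior has seen the validation set, the bound must pay for the dependence. For $n$ validation points and an $(\epsilon,\delta)$-differentially private (DP) prior, and under side conditions on $\epsilon$ and $\delta$, their Theorem~2.1 bounds the generalization error with probability $1-\Delta$ by
\begin{equation}
\Big\{\tfrac1n\KL{Q}{P_S}+A\Big\}^{1/2},\qquad
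A=\tfrac1n\log\tfrac{5n}{\Delta}+c_1\epsilon^2+c_2\sqrt{\delta/\epsilon}.
\label{eq:source}
\end{equation}
They note that $A$ makes the bound vacuous, and they conjecture that a much smaller constant suffices. Their proof also restricts the prior to a single pass over disjoint batches, a condition that they expect to be an artifact of the analysis.

We show that this restriction makes a much smaller constant possible, and we prove lower bounds that locate the limit. With $T$ batches and $\epsilon\le1$, the term $\epsilon^2$ can be replaced by a multiple of $\epsilon^2/T$ and by nothing smaller. The role of $\delta$ is played by a different term, which we also determine up to constants. Under pure privacy, $\epsilon$ need not even be small: the cost vanishes exactly when $\sinh^2(\epsilon/2)=o(T)$.

Section~\ref{sec:bounds} states the bounds. Section~\ref{sec:algorithm} describes the prior that attains the privacy term. Section~\ref{sec:results} applies the results to the hyperparameter objective. Proofs are in Appendix~\ref{sec:appendix}.

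\section{Bounds}\label{sec:bounds}
\subsection{Preliminaries}
All spaces are standard Borel. The sample $S=(X_1,\dots,X_n)\sim\D^n$ is divided into $T$ batches $S_t=(X_i)_{i\in I_t}$ of size $h$, so $n=Th$. The loss $\ell(\theta;x)$ takes values in $[0,1]$. We write $\mu\phi$ for the integral of a function $\phi$ against a signed measure $\mu$. The generalization error of a distribution $Q$ over parameters is
\[
\gap(Q)=\E_{\theta\sim Q}\Big[\D\ell(\theta;\cdot)-\frac1n\sum_{i=1}^n\ell(\theta;X_i)\Big].
\]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(s)\in E]\le e^\epsilon\Pr[\mathcal A(s')\in E]+\delta$ for all events $E$ and all inputs $s,s'$ that differ by the replacement of one record. Throughout, $\epsilon>0$, $\delta\in[0,1]$ and $\Delta\in(0,1)$.

\begin{definition}
A \emph{one-pass sampler} draws $Z_0$ independently of the data. For $t=1,\dots,T$ it draws $Z_t$ from a distribution determined by $Z_{<t}$ and $S_t$. It outputs a function $\theta(Z)$ of the transcript $Z=(Z_0,\dots,Z_T)$. The law $P_S$ of the output given $S$ is a \emph{one-pass prior}. The prior is
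\begin{itemize}
\item \emph{$(\epsilon,\delta)$-private} if each step is $(\epsilon,\delta)$-DP in $S_t$ for every value of $Z_{<t}$;
\item \emph{$\rho$-Gaussian}, for $\rho>0$, if $Z_t=\sum_{i\in I_t}g_t(X_i)+\xi_t$, where $\xi_t\sim\mathcal N(0,\mathbb I_d)$ is fresh noise, the function $g_t$ is determined by $Z_{<t}$, and $\|g_t(x)-g_t(x')\|_2\le\rho$ for all $x,x'$.
\end{itemize}
\end{definition}

The next quantity is the best bound that is valid over a whole class of priors.

\begin{definition}
For $K\ge0$, let $\Gamma_{\epsilon,\delta}(K,\Delta)$ be the infimum of all $y$ with the following property. For every data distribution, loss and $(\epsilon,\delta)$-private one-pass prior, with probability at least $1-\Delta$, all $Q$ with $\KL{Q}{P_S}\le K$ satisfy $\gap(Q)\le y$. Define $\Gamma_\rho(K,\Delta)$ in the same way for $\rho$-Gaussian priors of arbitrary dimension $d$.
\end{definition}

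Let $p_\delta(y)$ be the largest $p\in[\delta,1]$ with $\KL{\mathrm{Ber}(p)}{\mathrm{Ber}(\delta)}\le y$. In particular, $p_0(y)=0$. The symbol $\asymp$ means equality up to universal constant factors.

\subsection{Motivation}
Consider a purely private pass with $h=1$. Given the transcript, $X_t$ has some density $r_t$ with respect to $\D$, and $|r_t-1|$ is at most of order $\epsilon$. Each step can thus leak about $\epsilon^2$ nats. To overfit, however, the output must exploit all of these leaks through a single function $\ell(\theta;\cdot)$. The functions $r_t-1$ are martingale differences in $L^2(\D)$, so their average has norm at most of order $\epsilon/\sqrt T$.

This observation controls the expected error of the prior itself. A posterior at divergence $K$ can concentrate on transcripts of probability $e^{-K}$, for which a martingale tail bound gives only $\epsilon\sqrt{K/T}$. That estimate has lost the whole gain once $K\ge T$. Our task is to show that the gain survives for every posterior.

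\subsection{Related Work}
\citet{dr} introduced private PAC-Bayes priors using the max-information bound of \citet{dwork}; see also \citet{rivasplata}. \citet{cherian} treated $\delta>0$ through the bound of \citet{rogers}. Recently, \citet{lampert} proved max-information bounds that are linear in $n$ and used them to certify priors trained by DP-SGD. All of these results charge for the total information in the prior. Section~\ref{sec:obs} explains why such a charge cannot decrease with $T$. Some of them are stated in binary-KL form, which has an advantage at small empirical risk. We study only the additive error.

The factor $1/\sqrt T$ is familiar from privacy amplification by shuffling \citep{erlingsson,fmt} and by random allocation \citep{chua,fs,ertan}. For small $\epsilon$, shuffling gives privacy parameters $(O(\epsilon\sqrt{\log(1/\delta')/T}),\delta')$, which a transfer theorem \citep{bassily,jung} turns into a generalization bound. Covering posteriors at divergence $K$ in this way requires $\log(1/\delta')$ of order at least $K$, and again leads to $\epsilon\sqrt{K/T}$. For SGLD, a rate of the form $\gamma\sqrt{\eta/h}$ for the \emph{expected} error of the sampler appears in the stability analysis of \citet{mou}. To our knowledge, it was not known that these rates enter a PAC-Bayes bound additively, for all posteriors at once.

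Several of our tools are borrowed. \citet{jung} reason through the conditional law of the data given the transcript, and \citet{ln} derive generalization bounds from regret bounds. Conditioning under an exponential tilt is a standard device of the entropy method \citep{blm}. The potential used for the exact constant follows \citet{cover}. Our multi-pass proof uses amplification by subsampling \citep{klnrs}. Our extremal prior is a batched form of unary encoding \citep{wang}, and its error is the total variation distance of a random-allocation pair of the kind studied by \citet{fs}.

\subsection{Generalization Theory}
Our main result determines the best possible bound up to constants.

\begin{theorem}\label{thm:rate}
For all $T,h,\epsilon,\delta,\Delta$ and all $K\ge\log(1/\Delta)$,
\[
\Gamma_{\epsilon,\delta}(K,\Delta)\asymp\min\Big\{1,\ \sqrt{\frac Kn}+\frac{\sinh(\epsilon/2)}{\sqrt T}+p_\delta\Big(\frac KT\Big)\Big\}.
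\]
For the same range of $K$ and all $\rho\le1$, we have $\Gamma_\rho(K,\Delta)\asymp\min\{1,\sqrt{K/n}+\rho/\sqrt T\}$.
\end{theorem}

The examples behind the lower bounds overfit on every sample, so weakening the confidence level does not avoid them. For pure and Gaussian priors, the upper bound has an explicit form with no restriction on $\epsilon$ or $\rho$.

\begin{theorem}\label{thm:explicit}
Let $P_S$ be a one-pass prior. Put $\sigma=\sinh(\epsilon/2)$ if it is $(\epsilon,0)$-private, and $\sigma=(e^{\rho^2/2}-1)^{1/2}$ if it is $\rho$-Gaussian. With probability at least $1-\Delta$, every $Q$ satisfies
\[
\gap(Q)\le\frac{\sigma}{2\sqrt T}+\Big\{\frac5{2n}\Big(\KL{Q}{P_S}+\log\frac{3n}\Delta\Big)\Big\}^{1/2}.
\]
Conversely, fix $\epsilon$ or $\rho$ and let $T\to\infty$, with $h$ arbitrary. Each class contains examples with $\gap(P_S)\ge(1-o(1))\,\sigma/\sqrt{2\pi T}$ for every $S$.
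\end{theorem}

The coefficient $1/2$ therefore cannot be reduced below $1/\sqrt{2\pi}\approx0.399$. For pure privacy and large batches, we can close the remaining factor at every $T$. Define
\[
a^*(\epsilon,T)=\max_{c_1,\dots,c_T\in[e^{-\epsilon},1]}\E\Big(\frac1T\sum_{t=1}^TW_t-1\Big)_+,
\]
where the $W_t$ are independent, $W_t\in\{c_t,e^\epsilon c_t\}$ and $\E W_t=1$.

\begin{theorem}\label{thm:exact}
Let $K\ge0$ and $L=K+\log(1/\Delta)$. For every integer $1\le k\le h$,
\[
a^*(\epsilon,T)\le\Gamma_{\epsilon,0}(K,\Delta)\le a^*(\epsilon,T)+\frac1{\sqrt k}+\frac kh+\sqrt{\frac{5kL}{2n}}.
\]
Hence, for fixed $\epsilon$ and $T$, $\Gamma_{\epsilon,0}(K,\Delta)\to a^*(\epsilon,T)$ when $h\to\infty$ and $L/n\to0$. For fixed $\epsilon$, $\sqrt T\,a^*(\epsilon,T)\to\sinh(\epsilon/2)/\sqrt{2\pi}$ as $T\to\infty$.
\end{theorem}

Under pure privacy, the factor $1/\sqrt T$ survives repeated passes, provided that the batches stay fixed.

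\begin{theorem}\label{thm:multi}
Consider a sampler that takes finitely many steps. Each step selects one of $S_1,\dots,S_T$ from the earlier messages, and draws a message in a countable set using those messages and that batch. The output is a function of the transcript. If the whole transcript is $(\epsilon,0)$-DP, then with probability at least $1-\Delta$, every $Q$ satisfies
\[
\gap(Q)\le\frac{e^\epsilon-1}{4\sqrt T}+\Big\{\frac{1+1/T}{2n}\Big(\KL{Q}{P_S}+\log\frac{3n}\Delta\Big)\Big\}^{1/2}.
\]
\end{theorem}

\section{Algorithm}\label{sec:algorithm}
We now describe the prior that forces the privacy term. Let $\D$ be uniform on $[N]=\{1,\dots,N\}$ for a large $N$. Let $\theta\in\{0,1\}^N$ and $\ell(\theta;x)=\theta_x$. Fix independent positive random variables $W_1,\dots,W_T$ with mean one. The \emph{size-biased} law of $W_t$ is $w\Pr[W_t\in dw]$.

\medskip
\noindent\textbf{Algorithm 3.1} (extremal one-pass sampler).
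\begin{enumerate}
\item At step $t$, release independent scores $Z_t(x)$ for all $x\in[N]$. Use the law of $W_t$ if $x\notin S_t$, and the size-biased law if $x\in S_t$.
\item Output $\theta_x=\mathbf 1\{\sum_tZ_t(x)\le T\}$ for all $x\in[N]$.
\end{enumerate}

The second step is the likelihood-ratio test for whether $x$ appeared in one uniformly chosen batch.

\begin{lemma}\label{lem:lower}
For every $S$, Algorithm~3.1 satisfies
\[
\gap(P_S)\ge\E\Big(\frac1T\sum_tW_t-1\Big)_+-\frac nN.
\]
It is $(\epsilon,0)$-private when $W_t\in\{c_t,e^\epsilon c_t\}$. When the $W_t$ are lognormal with variance $e^{\rho^2/2}-1$, a $\rho$-Gaussian prior satisfies the same inequality.
\end{lemma}

\section{Results and Discussion}\label{sec:results}
\subsection{The Hyperparameter Objective}
Let $S$ be the validation set. Let $P_S$ be the law of $\theta_T\in\mathbb R^d$ under one epoch of SGLD with per-example clipping:
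\begin{equation}
\theta_t=\theta_{t-1}-\eta\,b_t(\theta_{t-1})+\sqrt{2\eta/n}\;\xi_t,\qquad
b_t(\theta)=\frac1h\sum_{i\in I_t}\clip_\gamma\nabla_\theta\ell(\theta;X_i).
\label{eq:sgld}
\end{equation}
Here $\theta_0\sim P_0$ and $\clip_\gamma(g)=g/\max\{1,\|g\|_2/\gamma\}$. For $\gamma$-Lipschitz losses, this is the recursion in Corollary~2.1 of \citet{cherian}. Let $Q_\lambda$ be the output law of the same recursion with a training gradient $b_t^\lambda$ in place of $b_t$. The square of their regularizer is
\[
\mathcal I(\lambda)=\frac\eta4\sum_{t=1}^T\E\|b_t^\lambda(\theta_{t-1})-b_t(\theta_{t-1})\|_2^2,
\]
with the expectation taken along the training trajectory.

\begin{theorem}\label{thm:sgld}
Assume that $\eta\gamma^2T\le h$ and that the validation loss $\ell$ and the settings $P_0,\eta,\gamma$ do not depend on $\lambda$. With probability at least $1-\Delta$, every $\lambda$ satisfies
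\[
\gap(Q_\lambda)\le\Big\{\frac52\Big(\mathcal I(\lambda)+\frac1n\log\frac{3n}\Delta\Big)\Big\}^{1/2}+\frac23\,\gamma\sqrt{\frac\eta h}.
\]
Conversely, for all such $\eta,\gamma,T,h$, there are a data distribution, an initialization and a smooth loss in $[0,1]$ with $\gap(P_S)\ge\frac1{150}\gamma\sqrt{\eta/h}$ for every $S$.
\end{theorem}

Suppose that the hyperparameter is the training set itself, and that training uses the same clipped gradients. The choice $\lambda=S$ then gives $\mathcal I(\lambda)=0$ and $Q_\lambda=P_S$. Any generally valid bound of the form $\{C\,\mathcal I(\lambda)+A\}^{1/2}$ therefore needs $A=\Omega(\eta\gamma^2/h)$, however large $C$ is. The upper bound attains $A=O(\eta\gamma^2/h+n^{-1}\log(3n/\Delta))$ with $C=5$. The example can make clipping active, and we do not claim the lower bound for $\gamma$-Lipschitz losses.

\subsection{Related Observations}\label{sec:obs}
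The total information in a prior does not reveal the improvement. Let the records be fair bits, and release each one after flipping it with probability $1/(1+e^\epsilon)$. This sampler is one-pass and $(\epsilon,0)$-private for every batch size. For $\epsilon\le1$ its output has mutual information of order $n\epsilon^2$ with $S$. Charging the square root of the information per record then costs order $\epsilon$ for every $T$.

Describing a Gaussian step by one pair $(\epsilon,\delta)$ is also costly. The example for $\delta$ in Appendix~\ref{sec:remaining} has error arbitrarily close to $1$ at divergence $T\log(1/\delta)$. So if Eq.~\ref{eq:source}, with $A$ replaced by any number at most $1/2$, holds for all $(\epsilon,\delta)$-private one-pass priors, then $\delta\le e^{-h/2}$. Theorem~\ref{thm:explicit} avoids this conversion. For $T=1000$ and $\rho=1$, its privacy term is below $0.013$, although a Gaussian step of sensitivity $1$ is $(1/2,\delta)$-DP only for $\delta>0.23$.

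\section{Conclusion}
For one-pass priors and $\epsilon\le1$, the term $\epsilon^2$ of \citet{cherian} can be reduced by a factor of order $T$, and no further in the worst case. Their regularizer then appears in a bound that can be nonvacuous, under the assumptions of Theorem~\ref{thm:sgld}. We have not determined the exact constant for Gaussian priors, or the cost of several Gaussian epochs with reshuffled batches.

\appendix
\section{Generalization Theory}\label{sec:appendix}
Appendix~\ref{sec:tools} proves three general lemmas. Appendix~\ref{sec:moments} uses them to bound the exponential moment of the error for each class of priors. Appendix~\ref{sec:remaining} proves the lower bounds and completes the theorems.

Throughout, we write
\[
f(x)=1-\ell(\theta(Z);x),\qquad H=\sum_{i=1}^n\big(f(X_i)-\D f\big),\qquad\psi(\beta)=\log\E e^{\beta H}\quad(\beta>0).
\]
Thus $H/n$ is the generalization error of the sampled parameter, and the expectation is over both $S$ and $Z$. Let $\F_t$ be the $\sigma$-field generated by $Z_{\le t}$ and $S_{\le t}$. Random densities are taken to be jointly measurable.

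\subsection{Data-Dependent Bounds}\label{sec:tools}
We begin with the usual passage from exponential moments to PAC-Bayes bounds. It rests on the Donsker--Varadhan inequality $\E_QY\le\KL QP+\log\E_Pe^Y$.

\begin{lemma}\label{lem:convert}
\emph{(i)} For each $\beta>0$, with probability at least $1-\Delta$, every $Q$ satisfies
\[
n\beta\gap(Q)\le\KL Q{P_S}+\log(1/\Delta)+\psi(\beta).
\]
\emph{(ii)} Suppose that $\psi(\beta)\le n(a\beta+b\beta^2)$ for all $\beta>0$, where $a\ge0$ and $b\ge1/8$. Then with probability at least $1-\Delta$, every $Q$ satisfies
\[
\gap(Q)\le a+\big\{\tfrac{4b}n\big(\KL Q{P_S}+\log\tfrac{3n}\Delta\big)\big\}^{1/2}.
\]
\end{lemma}
\begin{proof}
For a bounded function $Y(\theta,S)$, Markov's inequality gives $\E_{P_S}e^Y\le\E e^Y/\Delta$ with probability at least $1-\Delta$. On this event, $\E_QY\le\KL Q{P_S}+\log(\E e^Y/\Delta)$ for all $Q$. Part (i) is the case $Y=\beta H$.

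For (ii), take $Y=(H-na)_+^2/(4bn)\le2n$. Chernoff's bound gives $\Pr[Y>y]\le e^{-y}$, so $\E e^Y=1+\int_0^{2n}e^y\Pr[Y>y]\,dy\le3n$. Jensen's inequality gives $\E_QY\ge n(\gap(Q)-a)_+^2/(4b)$.
\end{proof}

Fix an integer $1\le k\le h$. In each batch, choose $\lfloor h/k\rfloor$ disjoint \emph{blocks} of $k$ indices. Arrange them into $\lfloor h/k\rfloor$ \emph{threads}, each containing one block from every batch. For a block $B$, let $\widehat\D_B$ be its empirical distribution, let $\G_B$ be generated by $Z$ and $(X_j)_{j\notin B}$, and put
\[
\pi_B=\E[\widehat\D_B\mid\G_B].
\]
When $k=1$ we write $\G_i$ and $\pi_i$. Then $\pi_i$ is the law of $X_i$ given the transcript and all other records.

If $B\subseteq I_t$, the records in $B$ enter the sampler only through the distribution of $Z_t$. Hence $\pi_B$ is a function of $Z_{\le t}$ and $(X_j)_{j\in I_t\setminus B}$. This gives the following fact.
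\begin{quote}
(M) If $B\subseteq I_t$, then $\pi_B$ is $\F_t$-measurable. It is also $\G_{B'}$-measurable for every block $B'$ in the thread of $B$, including $B$ itself.
\end{quote}

The next lemma is the main step. It replaces $f$, which depends on the whole transcript, by test functions of our choice.

\begin{lemma}\label{lem:replace}
For each block $B$, let $u_B$ be a $\G_B$-measurable random function with values in $[0,1]$. Put
\[
H'=k\sum_B(\widehat\D_B-\D)u_B+k\sum_B(\pi_B-\D)(f-u_B).
\]
Then $\psi(\beta)\le\log\E e^{\beta H'}+\beta T(k-1)+kn\beta^2/2$.
\end{lemma}
\begin{proof}
Let $R=k\sum_B(\widehat\D_B-\pi_B)(f-u_B)$. At most $T(k-1)$ records lie outside the blocks, so $H-R\le H'+T(k-1)$.

Let $\widetilde\E$ denote expectation under the joint law of $(S,Z)$ reweighted by $e^{\beta H-\psi(\beta)}$. The variable $H-k\widehat\D_Bf$ is $\G_B$-measurable. Therefore the new conditional law of the block given $\G_B$ is the old one tilted by $\exp(\beta k\widehat\D_Bf)$.

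Consider the conditional mean of $k\widehat\D_B(f-u_B)$ as a function of the tilt parameter. At zero it equals $k\pi_B(f-u_B)$. Its derivative is the covariance of two variables whose ranges have lengths at most $2k$ and $k$, and so is at most $k^2/2$. Summing over at most $n/k$ blocks gives $\widetilde\E R\le kn\beta/2$. By Jensen's inequality,
\[
\log\E e^{\beta(H-R)}-\psi(\beta)=\log\widetilde\E e^{-\beta R}\ge-\beta\widetilde\E R\ge-kn\beta^2/2.\qedhere
\]
\end{proof}

We choose the test functions by running an online learner at each point $x$ along each thread. For $\alpha>0$, define
\[
\Phi(m)=\max_{0\le u\le1}\Big\{um-\frac{(u-1/2)^2}{2\alpha}\Big\},\qquad V(m,r)=\int_0^1\Phi'\big(m+s(r-1)\big)\,ds.
\]
The derivative $\Phi'(m)$ is the projection of $1/2+\alpha m$ onto $[0,1]$. So $V$ takes values in $[0,1]$, and it is nondecreasing and $(\alpha/2)$-Lipschitz in $r$. We need the following standard regret bounds.

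\begin{lemma}\label{lem:regret}
Let $r_1,\dots,r_T$ be real numbers, let $m_t=\sum_{s\le t}(r_s-1)$, and let $y\in[0,1]$. Then
\begin{align}
\sum_t\big(y-V(m_{t-1},r_t)\big)(r_t-1)&\le\frac1{8\alpha},\label{eq:reg1}\\
\sum_t\big(y-\Phi'(m_{t-1})\big)(r_t-1)&\le\frac1{8\alpha}+\frac\alpha2\sum_t(r_t-1)^2.\label{eq:reg2}
\end{align}
\end{lemma}
\begin{proof}
We have $V(m_{t-1},r_t)(r_t-1)=\Phi(m_t)-\Phi(m_{t-1})$. These terms sum to $\Phi(m_T)\ge ym_T-1/(8\alpha)$, which proves Eq.~\ref{eq:reg1}. Eq.~\ref{eq:reg2} follows because $|V(m,r)-\Phi'(m)|\le\alpha|r-1|/2$.
\end{proof}

\subsection{Private and Gaussian Samplers}\label{sec:moments}
In this subsection $k=1$, so there are $h$ threads. Given functions $r_i$ and an index $i\in I_t$, let $m_{<i}$ be the sum of $r_j-1$ over the $t-1$ earlier indices in the thread of $i$. In each proof, $r_j$ will be determined by $\pi_j$. By (M), $m_{<i}$ is then measurable with respect to both $\F_{t-1}$ and $\G_i$.

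For $[0,1]$-valued functions $u_i$, write $M(u)=\sum_i(u_i(X_i)-\D u_i)$. If $u_i$ is $\F_{t-1}$-measurable for all $i\in I_t$, then Hoeffding's lemma, applied one batch at a time, gives
\begin{equation}
\log\E e^{\beta M(u)}\le n\beta^2/8.\label{eq:hoeff}
\end{equation}
For a Gaussian sampler, Eq.~\ref{eq:hoeff} remains true if $u_i$ also depends on $\xi_t$. Indeed, $S_t$ is independent of $(\F_{t-1},\xi_t)$, and $\xi_t$ is $\F_t$-measurable.

\begin{lemma}\label{lem:mgf}
In both cases of Theorem~\ref{thm:explicit}, $\psi(\beta)\le n\beta\sigma/(2\sqrt T)+\frac58n\beta^2$.
\end{lemma}
\begin{proof}
\emph{Pure privacy.} By Bayes' rule, $\pi_i$ has a density $r_i$ with respect to $\D$ that takes values in some interval $[c,e^\epsilon c]$. Since $\D r_i=1$,
\begin{equation}
\D(r_i-1)^2\le(e^\epsilon c-1)(1-c)\le\frac{(e^\epsilon-1)^2}{4e^\epsilon}=\sigma^2.\label{eq:var}
\end{equation}
Take $u_i=\Phi'(m_{<i})$. Apply Eq.~\ref{eq:reg2} at each $x$ with $y=f(x)$, integrate against $\D$, and sum over threads. This gives
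\begin{equation}
H'\le M(u)+\frac h{8\alpha}+\frac{n\alpha\sigma^2}2.\label{eq:Hprime}
\end{equation}

\emph{Gaussian noise.} For $i\in I_t$, the field $\G_i$ reveals $g_t(X_i)+\xi_t$. Bayes' rule gives
\[
r_i(x)\propto\exp\Big\{\langle\xi_t,g_t(x)\rangle-\tfrac12\|g_t(x)-g_t(X_i)\|_2^2\Big\}.
\]
Let $w_t(x)\propto\exp\langle\xi_t,g_t(x)\rangle$, normalized so that $\D w_t=1$. The factor that we have dropped lies in $[e^{-\rho^2/2},1]$. Hence $r_i\le e^{\rho^2/2}w_t$ everywhere.

Take $u_i=V(m_{<i},r_i)$, which is $\G_i$-measurable. Eq.~\ref{eq:reg1} gives $H'\le M(u)+h/(8\alpha)$. Now put $\bar u_i=V(m_{<i},e^{\rho^2/2}w_t)$. Then $u_i\le\bar u_i$ everywhere, and
\[
\D(\bar u_i-u_i)\le\frac\alpha2\,\D\big(e^{\rho^2/2}w_t-r_i\big)=\frac{\alpha\sigma^2}2.
\]
So Eq.~\ref{eq:Hprime} holds with $M(\bar u)$ in place of $M(u)$. Each $\bar u_i$ depends only on $\F_{t-1}$ and $\xi_t$, so Eq.~\ref{eq:hoeff} applies to $M(\bar u)$.

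In both cases, choose $\alpha=1/(2\sigma\sqrt T)$. The last two terms of Eq.~\ref{eq:Hprime} then sum to $n\sigma/(2\sqrt T)$. Lemma~\ref{lem:replace} and Eq.~\ref{eq:hoeff} finish the proof.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $\Lambda(s)=\log(1-\delta+\delta e^s)$. Every $(\epsilon,\delta)$-private one-pass prior satisfies
\[
\psi(\beta)\le2n\beta\,\frac{\sinh(\epsilon/2)}{\sqrt T}+\frac34n\beta^2+\frac T2\Lambda(4h\beta).
\]
\end{lemma}
\begin{proof}
Let $r_i$ be the density of the absolutely continuous part of $\pi_i$, projected onto $[e^{-\epsilon},e^\epsilon]$. We have $(r_i-1)^2\le(e^\epsilon-1)(r_i-1)_++1$ and $\D(r_i-1)_+\le1$. Thus
\[
\D(r_i-1)^2\le\min\{(e^\epsilon-1)^2,e^\epsilon\}\le16\sinh^2(\epsilon/2),
\]
where the last step uses the first entry if $e^\epsilon\le4$ and the second otherwise.

Write $\|\cdot\|$ for the total mass of the absolute value of a signed measure. The error of the projection is
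\[
\tau_i=\|\pi_i-r_i\D\|=\|(\pi_i-e^\epsilon\D)_+\|+\|(e^{-\epsilon}\D-\pi_i)_+\|\le2.
\]
For $i\in I_t$, condition on $\F_{t-1}$ and the other records of the batch. Let $\mu$ be the law of $(X_i,Z_t)$, and let $\mu_0$ be the product of its marginals. Averaging the privacy inequality over two independent values of the record gives $\mu(E)\le e^\epsilon\mu_0(E)+\delta$ and $\mu_0(E)\le e^\epsilon\mu(E)+\delta$ for all $E$. Disintegrating over $Z_t$, the conditional mean of $\tau_i$ is
\[
\|(\mu-e^\epsilon\mu_0)_+\|+\|(e^{-\epsilon}\mu_0-\mu)_+\|\le2\delta.
\]
So $(2h)^{-1}\sum_{i\in I_t}\tau_i$ lies in $[0,1]$, is $\F_t$-measurable, and has mean at most $\delta$ given $\F_{t-1}$. Convexity of the exponential gives $\log\E\exp(2\beta\sum_i\tau_i)\le T\Lambda(4h\beta)$.

Take $u_i=\Phi'(m_{<i})$, and argue as for Eq.~\ref{eq:Hprime} with $4\sinh(\epsilon/2)$ in place of $\sigma$. Since $|f-u_i|\le1$, the optimal $\alpha$ gives
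\[
H'\le M(u)+2n\,\frac{\sinh(\epsilon/2)}{\sqrt T}+\sum_i\tau_i.
\]
Separate the two random terms by the Cauchy--Schwarz inequality. Then apply Eq.~\ref{eq:hoeff} at $2\beta$, and Lemma~\ref{lem:replace}.
\end{proof}

\subsection{Proofs of the Remaining Results}\label{sec:remaining}
\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\Sigma=\sum_tW_t$. A point outside $S$ has expected loss $\Pr[\Sigma\le T]$, so the population risk is at least $\Pr[\Sigma\le T]-n/N$. Size-biasing makes a variable stochastically larger. Hence a point of $S_t$ has expected loss at most $\E[W_t\mathbf 1\{\Sigma\le T\}]$, even if it also occurs in other batches. Averaging over $t$ gives
\[
\gap(P_S)+n/N\ge\E(1-\Sigma/T)_+=\E(\Sigma/T-1)_+.
\]

Relative to scores that all have the law of $W_t$, the message $Z_t$ has density $\prod_xZ_t(x)$, where the product is over the distinct points of $S_t$. Replacing a record adds at most one factor and removes at most one. In the two-point case, these factors and the number $1$ all lie in $[c_t,e^\epsilon c_t]$. The step is therefore $(\epsilon,0)$-DP.

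For the Gaussian case, take $g_t(x)=\rho e_x/\sqrt2\in\mathbb R^N$, where $e_x$ is a standard basis vector. Use $\exp(\rho Z_t(x)/\sqrt2-\rho^2/4)$ as the score of $x$. This score has the stated lognormal law if $x\notin S_t$. It has the size-biased law if $x$ occurs once in $S_t$, and a stochastically larger law if $x$ occurs more often. The first paragraph applies unchanged.
\end{proof}

Let $W^\circ$ denote the mean-one two-point variable with $c=(1+e^{-\epsilon})/2$ in the private case, and the lognormal variable in the Gaussian case. In both cases its variance is $\sigma^2$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bounds.} Put $L=K+\log(1/\Delta)\le2K$. By Lemma~\ref{lem:convert}(i), it suffices to bound $\inf_\beta(L+\psi(\beta))/(n\beta)$ using our estimates of $\psi$. Lemma~\ref{lem:mgf} gives $\Gamma_\rho\le\sigma/(2\sqrt T)+\sqrt{5L/(2n)}$, and $\sigma\asymp\rho$ for $\rho\le1$.

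In Lemma~\ref{lem:approx}, each of the last two terms divided by $\beta$ is nondecreasing in $\beta$. We may therefore choose $\beta$ separately for each term and use the smaller choice. The Legendre transform of $\Lambda$ is the Bernoulli relative entropy, so $\inf_{s>0}(y+\Lambda(s))/s=p_\delta(y)$. It follows that
\[
\Gamma_{\epsilon,\delta}\le\frac{2\sinh(\epsilon/2)}{\sqrt T}+\sqrt{\frac{3L}n}+2p_\delta\Big(\frac{2L}T\Big).
\]
The formula for $p_\delta$ also gives $p_\delta(2L/T)\le4p_\delta(K/T)$. Finally, $\gap(Q)\le1$ always.

\emph{Lower bounds.} It is enough to force each term separately. We use the distribution and loss of Section~\ref{sec:algorithm}, and let $N\to\infty$.

For the first term, let the prior be uniform on $\{0,1\}^N$. It ignores the data and belongs to both classes. Let $Q$ change the law of each sampled coordinate to $\mathrm{Ber}(1/2-y)$, where $y=\frac12\min\{1,\sqrt{K/n}\}$. Then $\KL Q{P_S}\le4ny^2\le K$ and $\gap(Q)\ge y(1-n/N)$.

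For the second term, take $Q=P_S$ in Lemma~\ref{lem:lower}, with independent copies of $W^\circ$. Put $Y=\sum_t(W_t-1)$ and $\kappa=\E(W^\circ-1)^4/\sigma^4$. Then $\E Y^2=T\sigma^2$ and $\E Y^4\le T(3T+\kappa)\sigma^4$. H\"older's inequality gives
\[
\frac{\E Y_+}T=\frac{\E|Y|}{2T}\ge\frac{(\E Y^2)^{3/2}}{2T(\E Y^4)^{1/2}}\ge\frac\sigma{2\sqrt{3T+\kappa}}.
\]
In the two-point case $\kappa=1+4\sigma^2$, so this is at least $\frac16\min\{1,\sigma/\sqrt T\}$. In the lognormal case $\kappa=\omega^4+2\omega^3+3\omega^2-3$, where $\omega=e^{\rho^2/2}$. For $\rho\le1$ we have $\kappa\le22$, and the bound is at least $\sigma/(10\sqrt T)$.

For the third term, let each step publish its whole batch with probability $\delta$, and otherwise publish nothing. Such a step is $(\epsilon,\delta)$-DP. Set $\theta_x=0$ at published points and $\theta_x=1$ elsewhere. Let $Q$ be the output law when the publication probability is $p=p_\delta(K/T)$. By data processing, $\KL Q{P_S}\le K$. Under $Q$, the empirical risk is at most $1-p$ and the population risk is at least $1-n/N$.
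\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
The upper bound follows from Lemmas~\ref{lem:convert}(ii) and~\ref{lem:mgf}. For the converse, use Lemma~\ref{lem:lower} with copies of $W^\circ$ and $N=nT$. The variable $T^{-1/2}\sum_t(W_t-1)$ converges in law to $\mathcal N(0,\sigma^2)$ and has bounded second moment. The mean of its positive part therefore tends to $\sigma/\sqrt{2\pi}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The lower bound is Lemma~\ref{lem:lower} with $N\to\infty$. For the upper bound, use blocks of size $k$ and consider a thread $B_1,\dots,B_T$. By the tower property, $\pi_{B_t}$ is an average of single-record conditional laws $\pi_i$. So it has a density $r_t$ with values in $[c_t,e^\epsilon c_t]$, where $c_t=\operatorname{ess\,inf}r_t\in[e^{-\epsilon},1]$. Put $m_t=\sum_{s\le t}(r_s-1)$.

Holding $c_1,\dots,c_T$ fixed, take auxiliary variables $W_t$ as in the definition of $a^*$, and set
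\[
\Phi_t(m)=\E_W\Big(m+\sum_{s>t}(W_s-1)\Big)_+.
\]
Let $V_t(m)$ be the slope of the chord of the convex function $r\mapsto\Phi_t(m+r-1)$ over $[c_t,e^\epsilon c_t]$. Then $V_t$ is nondecreasing and takes values in $[0,1]$. At $r=1$ the chord has height $\Phi_{t-1}(m)$. Thus, pointwise,
\[
\Phi_t(m_t)\le\Phi_{t-1}(m_{t-1})+V_t(m_{t-1})(r_t-1).
\]
Take $u_{B_t}=V_t(m_{t-1})$. This function depends on the later values $c_s$, but it is $\G_{B_t}$-measurable by (M). Since $fm_T\le\Phi_T(m_T)$, summing the last display gives
\[
\sum_t(f-u_{B_t})(r_t-1)\le\Phi_0(0)\le Ta^*.
\]
The second term of $H'$ is therefore at most $na^*$.

For the first term, note that $u_{B_t}$ is a nondecreasing $[0,1]$-valued function of $m_{t-1}$. Integrating over its level sets gives
\[
(\widehat\D_{B_t}-\D)u_{B_t}\le D_{B_t}:=\sup_U\big|(\widehat\D_{B_t}-\D)\{x:m_{t-1}(x)\in U\}\big|,
\]
where $U$ ranges over half-lines. The right side is $\F_t$-measurable. Given $\F_{t-1}$, the variables $D_B$ for the blocks of batch $t$ are independent and lie in $[0,1]$. They satisfy the Dvoretzky--Kiefer--Wolfowitz inequality $\Pr[D_B>y\mid\F_{t-1}]\le2e^{-2ky^2}$ \citep{massart}. Hence their conditional second moments are at most $(1+\log2)/(2k)\le1/k$. Hoeffding's lemma gives
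\[
\log\E\exp\Big(\beta k\sum_BD_B\Big)\le\frac{n\beta}{\sqrt k}+\frac{kn\beta^2}8.
\]
By Lemma~\ref{lem:replace}, $\psi(\beta)\le n\beta(a^*+k^{-1/2}+k/h)+\frac58kn\beta^2$. Optimizing $\beta$ in Lemma~\ref{lem:convert}(i) proves the upper bound. The first limit follows by letting $k\to\infty$ slowly.

For the second limit, the $W_t$ are bounded by $e^\epsilon$, and their variances are at most $\sigma^2$ by Eq.~\ref{eq:var}. Take any subsequence of maximizers whose average variance converges, say to $s^2\le\sigma^2$. The central limit theorem for bounded triangular arrays, together with the second-moment bound, gives $\sqrt T\,a^*\to s/\sqrt{2\pi}$ along it. Copies of $W^\circ$ attain $s=\sigma$.
\end{proof}

Fact (M) fails when batches are revisited, so Theorem~\ref{thm:multi} needs a different argument. We construct one transcript distribution that approximately dominates those generated by all data distributions near $\D$.

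\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Group the steps by the batch that they read. The probability of a transcript then factors as $p(z\mid S)=\prod_tL_t(z;S_t)$. By pure privacy, each $z$ has positive probability for all $S$ or for none, and we discard transcripts of the second kind. Replacing one record changes $L_t(z;\cdot)$ by a factor of at most $e^\epsilon$.

Let $Y$ be an array of records with $h$ rows and $J$ columns. Let $U_t(z;Y)$ be the average of $L_t(z;s)$ over the $J^h$ batches $s$ that take one entry from each row. For fixed $Y$, the product $\prod_tU_t(z;Y)$ is an average of distributions $p(z\mid S)$. Hence
\[
\bar p(z)=\E_{Y\sim\D^{hJ}}\prod_tU_t(z;Y)
\]
is a probability distribution.

Fix $z$ and a data distribution $\nu$. The Donsker--Varadhan inequality gives
\[
\log\bar p(z)\ge\sum_t\E_{Y\sim\nu^{hJ}}\log U_t(z;Y)-hJ\,\KL\nu\D.
\]
With all other rows fixed, $U_t$ is the average over one row of a function whose values differ by a factor of at most $e^\epsilon$. Replacing one entry therefore changes $\log U_t$ by at most $\log(1+(e^\epsilon-1)/J)\le(e^\epsilon-1)/J$. A function $F$ of independent variables with bounded differences $d_j$ satisfies $\log\E e^F\le\E F+\sum_jd_j^2/8$ \citep{blm}. Thus
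\[
\E_{Y\sim\nu^{hJ}}\log U_t(z;Y)\ge\log\E_{s\sim\nu^h}L_t(z;s)-\frac{h(e^\epsilon-1)^2}{8J}.
\]
Writing $p_\nu(z)=\E_{S\sim\nu^n}p(z\mid S)$, we conclude that for every $z$ and every $\nu$,
\[
p_\nu(z)\le\bar p(z)\exp\Big\{hJ\,\KL\nu\D+\frac{n(e^\epsilon-1)^2}{8J}\Big\}.
\]

Let $f_z$ be the value of $f$ when $Z=z$, and let $\nu_z\propto e^{\beta f_z}\D$. The variance of $f_z$ is at most $1/4$ under every tilt, so $\KL{\nu_z}\D\le\int_0^\beta(s/4)\,ds=\beta^2/8$. By Hoeffding's lemma and the previous display,
\[
\E e^{\beta H}=\sum_zp_{\nu_z}(z)\big(\D e^{\beta(f_z-\D f_z)}\big)^n\le\exp\Big\{\frac{(n+hJ)\beta^2}8+\frac{n(e^\epsilon-1)^2}{8J}\Big\}.
\]
The choice $J=\lceil\sqrt T(e^\epsilon-1)/\beta\rceil$ gives $\psi(\beta)\le n\beta(e^\epsilon-1)/(4\sqrt T)+(n+h)\beta^2/8$. Lemma~\ref{lem:convert}(ii), whose proof does not use the one-pass assumption, gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgld}]
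Put $Z_0=\theta_0$ and $Z_t=(\theta_t-\theta_{t-1})/\sqrt{2\eta/n}$. Then Eq.~\ref{eq:sgld} is a $\rho$-Gaussian sampler with $\rho^2/2=\eta\gamma^2T/h\le1$. Since $e^y-1\le(e-1)y$ on $[0,1]$, we get $\sigma/(2\sqrt T)\le\frac23\gamma\sqrt{\eta/h}$. The divergence between the two transition kernels at $\theta$ is $n\eta\|b_t^\lambda(\theta)-b_t(\theta)\|_2^2/4$. As in \citet{cherian}, the chain rule and data processing give $\KL{Q_\lambda}{P_S}\le n\mathcal I(\lambda)$. The prior does not depend on $\lambda$, so Theorem~\ref{thm:explicit} covers all $\lambda$ at once.

For the converse, let $\D$ be uniform on $[N]$ and let $\theta_0=0\in\mathbb R^N$. Put $s=\sqrt{2\eta/h}$ and $y=\gamma\sqrt{\eta/h}\le1$. Let $\Psi$ and $\varphi$ be the standard normal distribution function and density, and take
\[
\ell(\theta;x)=1-\Psi(\theta_x/s).
\]
The total noise added to a coordinate is $sG$, where $G\sim\mathcal N(0,1)$. An unsampled point therefore has expected loss $1/2$.

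Now fix a sampled point $x$. The drift never decreases coordinate $x$. Just before the first batch containing $x$, this coordinate equals $sG'$, where $G'$ is a centered normal variable of variance at most $1$. That batch adds a drift of at least
\[
\frac\eta h\min\{\gamma,\varphi(G')/s\}=\frac s2\min\{\sqrt2\,y,\varphi(G')\}.
\]
By a union bound, the event $\{|G|\le1,\ |G'|\le1\}$ has probability greater than $1/3$. On this event the drift is at least $0.12\,ys$, because $\varphi(1)>0.24$. It then lowers the final loss by at least $0.12\,y\,\varphi(1.12)\ge0.024\,y$. Off the event, the drift does not raise the loss. Every sampled point thus has expected loss at most $1/2-y/125$. Hence $\gap(P_S)\ge y/125-n/N$, which is at least $y/150$ for large $N$.
\end{proof}

\end{document}
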